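# How many covariates can be screened blind prior to testing for treatment effect heterogeneity: sharp thresholds for binary outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

Treatment effect heterogeneity in a randomised trial is often explored by letting the outcomes choose a covariate, which is then tested for interaction with treatment. Guarantees exist for particular regression screens, but the choice may be left to a machine learning algorithm. We ask how many candidates an arbitrary algorithm, blind to treatment, can search before no test can tell a real interaction from a selected one. We consider 1:1 randomisation, a binary outcome, categorical candidates, unrestricted baseline risk, and tests that see no covariates except those selected. For every link function and every interaction pattern $Q$, we determine the critical exponential growth rate $C(Q)$ of the number $p$ of candidates. For the risk difference we obtain $C(Q)$ in closed form. We also construct a test that is valid at every sample size and, as $p\to\infty$, attains the threshold against small departures from a non-zero common risk difference. In that regime a blinded search costs, to first order, no more than a Bonferroni correction for $p^{1/9}$ tests, and the exponent $1/9$ cannot be lowered. At the death rates of a large severe malaria trial the exponent is $0.031$.

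## 1 Introduction

Randomised trials record many more covariates than they have power to test for treatment effect heterogeneity (TEH). Wu and Holmes [1] propose to rank the covariates by their association with the outcome and to test only the leading ones. Their justification is an independence property of estimates in a generalised linear model (GLM), and they go on to recommend flexible screens such as boosting. The internal risk model approach [2] also reuses the outcomes, and it protects the test by hiding the treatment labels from the first stage.

The theory of two-stage interaction tests has been developed one screening method at a time. Marginal regressions are treated in [3, 4, 5, 6], and ridge regression for linear models in [7]. These results do not apply when the first stage is a black box.

Blinding is the natural condition to place on a black box, but it does not give complete protection. If the treatment prevents deaths, a death in a patient with an excellent prognosis points to the control arm. Leakage through blinded data has been studied for design adaptations [8, 9], and Fisher [10] studies the bias available to an analyst who is blinded to outcomes instead. General corrections for selection come from simultaneous inference [11] and from bounds on information leakage [12, 13, 14]. To our knowledge, none of this work identifies the smallest correction that suffices for an interaction test after a blinded search.

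In this article we identify it for binary outcomes, with lower bounds that hold for all second-stage tests. Theorem 1 gives the threshold for any link. Theorem 2 evaluates it for the standard links. Theorem 3 treats small interactions on the risk difference scale and leads to the exponent $1/9$.

The proof of Theorem 1 adapts ideas from information theory: channel simulation and coordination [15, 16], rejection sampling [17], and strong converses by change of measure [18]. The explicit results rest on a reduction of every trial with a constant risk difference to one with two prognostic strata.

### 1.1 The SEAQUAMAT trial

We use the same example as [1]. SEAQUAMAT compared artesunate with quinine in severe malaria, and reported 107 deaths among 730 patients on artesunate and 164 among 731 on quinine [19]. Only these published totals are needed here.

## 2 Blinded screening before testing for treatment effect heterogeneity

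### 2.1 Analysis scheme

The patients $(X_i,T_i,Y_i)$, $i=1,\dots,n$, are independent and identically distributed. The baseline data $X$ take values in any standard Borel space. The treatment $T\in\{0,1\}$ is a fair coin independent of $X$, and $Y\in\{0,1\}$. Write $\mu_t(X)=P(Y=1\mid X,T=t)$ and $X^n=(X_1,\dots,X_n)$.

The inverse link $g$ is a continuous, strictly increasing map from an open interval onto $(0,1)$. The null hypothesis of no TEH is

$$\mathrm{H0}:\quad \mu_t(X)=g\{\eta(X)+\theta t\},\qquad t=0,1, \tag{1}$$

for some constant $\theta$ and some function $\eta$. We also allow $(\mu_0,\mu_1)$ to lie at the end points of the curve $\eta\mapsto(g(\eta),g(\eta+\theta))$. This does not change which tests are valid, because such trials are total variation limits of trials satisfying (1).

#### 2.1.1 First stage: blinded screening

A *candidate* assigns each patient to one of $L\ge2$ levels, with $L$ fixed. A list of $p$ candidates is computed from $X^n$. A *blind rule* chooses an index $J\in\{1,\dots,p\}$ using $X^n$, $Y^n$ and independent random numbers. We write $Z_i$ for the level of patient $i$ under the chosen candidate.

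#### 2.1.2 Second stage: testing for treatment interactions

As in [1], the discarded covariates take no further part. A test is a possibly randomised function of $(Z^n,T^n,Y^n)$. Fix $\alpha\in(0,1)$. The test is **$p$-valid** if it rejects with probability at most $\alpha$ for every null trial, every list of $p$ candidates and every blind rule.

A *table* is a law $Q$ for $(Z,T,Y)$. It is a *trial table* if $T$ is a fair coin independent of $Z$, each $f_z=Q(Z=z)$ is positive, and each risk $q_{tz}=Q(Y=1\mid Z=z,T=t)$ lies in $(0,1)$. For a trial table put

$$\Delta_z=q_{1z}-q_{0z},\qquad \Delta=\sum_z f_z\Delta_z,\qquad m_z=\tfrac12(q_{0z}+q_{1z}).$$

The *power at $Q$* is the rejection probability when the second-stage data are a random sample from $Q$. Up to $o(1)$, this is the power of the whole scheme when Stage 1 finds a covariate with table $Q$ with probability tending to one.

### 2.2 On the flexibility of blinded screening

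Candidates may be genotypes, quantile groups of measurements, or grouped principal components. The rule may be the lasso, boosting or human judgement. A blinded internal risk model that thresholds a linear score in $k$ covariates is also covered, since such scores split the patients in at most $(n+1)^{k+1}$ ways.

To measure what such rules can achieve, we call an **imitation** a null law for $(X,T,Y)$ together with a variable $Z$ drawn from a conditional law given $(X,Y)$. Its table is the law of $(Z,T,Y)$, and its *cost* is the conditional mutual information $I(Z;Y\mid X)$. Define

$$C(Q)=\lim_{\varepsilon\downarrow0}\ \inf\{I(Z;Y\mid X):\ \text{imitations with table within }\varepsilon\text{ of }Q\}. \tag{2}$$

Distances are in total variation, logarithms are natural, and $\inf\emptyset=\infty$. We write $\mathrm{kl}(x,d)$ for the Kullback–Leibler divergence of Bernoulli$(x)$ from Bernoulli$(d)$.

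### 2.3 A second-stage test for the risk difference

Take $g$ to be the identity. Let $S_i=1$ if $T_i=Y_i$ and $S_i=-1$ otherwise. Set

$$a^2=2\log\frac{4(2L+1)}{\alpha},\qquad \ell=\log\frac{2p}{\alpha},\qquad c_p=\Big(1+\frac1\ell\Big)\{\ell+2L\log(2\ell+2)\}.$$

For $d\in[0,\frac12)$ and $w\in\{0,1\}^n$, put $\gamma=d/(1-d)$ and $R_i=1\{Y_i\ne w_i\}$. Here $2d$ is a proposed risk difference and $w$ is a proposed division into low-risk and high-risk patients. The pair $(d,w)$ *explains the data* if

$$\Big|\sum_i(S_i-2d)\Big|\le a\sqrt n, \tag{3a}$$

$$\Big|\sum_{i:Z_i=z,\,Y_i=y}\{S_i-R_i-\gamma(1-R_i)\}\Big|\le a\sqrt{n_{zy}}\quad\text{for all }z,y, \tag{3b}$$

$$\sum_{z,v}n'_{zv}\,\mathrm{kl}(\bar R_{zv},d)\le c_p. \tag{3c}$$

In (3b), $n_{zy}$ is the number of terms. In (3c), $n'_{zv}$ counts the patients with $Z_i=z$ and $w_i=v$, and $\bar R_{zv}$ is their mean of $R_i$. Empty cells contribute zero.

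The test $\varphi^*$ rejects if no pair explains the data under either labelling of the two arms. The vector $w$ enters only through its totals in the $2L$ cells of $(Z,Y)$.

## 3 Theory

The first result shows that (2) is the critical size of a blinded search.

**Theorem 1.** *Fix a link and a table $Q$, and let $n^{-1}\log p\to\rho\in[0,\infty)$.*

*(a) If $\rho>C(Q)$, every $p$-valid test has power at most $\alpha+o(1)$ at $Q$.*

*(b) If $\rho<C(Q)$, some test has power tending to one at $Q$ and size at most $e^{-cn}$, for some $c>0$ and all large $n$. The size bound is uniform over null trials, lists and blind rules.*

Proof: See Appendix A.

The rule used in (a) is purely prognostic: it scores each candidate by a likelihood ratio for the pooled outcomes. By a union bound, the test in (b) remains valid for large $n$ if Stage 1 is also given $o(n)$ bits about the treatments, such as the overall trial result.

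**Theorem 2.** *Let $Q$ be a trial table.*

*(a) For the identity link, suppose $\Delta>0$. Then $C(Q)$ is finite if and only if*

$$\Delta_z\ge\Delta\max(q_{1z},\,1-q_{0z})\quad\text{for every }z. \tag{4}$$

*In that case*

$$C(Q)=\sum_z f_z\left\{(1-\lambda_z)\,\mathrm{kl}\Big(d+\frac{e_z}{1-\lambda_z},d\Big)+\lambda_z\,\mathrm{kl}\Big(d+\frac{e_z}{\lambda_z},d\Big)\right\}, \tag{5}$$

*where*

$$d=\frac\Delta2,\qquad \lambda_z=\frac{m_z-d}{1-\Delta},\qquad e_z=\frac{(1-d)(\Delta_z-\Delta)}{2(1-\Delta)}.$$

*(b) For every link, $C(Q)=\infty$ if some $\Delta_z$ is positive and another is negative. Otherwise $C(Q)=0$ for every $g$ defined on the whole real line, including the logit and probit cases. For those links even a $1$-valid test then has power at most $\alpha$, for every $n$.*

*(c) Up to an affine change of $\eta$, the only links for which $C(Q)=\infty$ at every trial table with an interaction on the scale of the link are $g(\eta)=e^\eta$ and $g(\eta)=1-e^{-\eta}$.*

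Proof: See Appendix B.

The zero in (b) is a consequence of the known non-collapsibility of these links [20]. It does not conflict with independence results for a correctly specified second-stage model, because (1) conditions on covariates that Stage 2 does not see. That the two links in (c) are safe reflects the case-only argument [21, 22].

For the risk difference, the same threshold governs small interactions and much shorter lists.

**Theorem 3.** *For the identity link, $\varphi^*$ is $p$-valid for all $n$ and $p$. Let $p\to\infty$ with $n$, and let trial tables $Q_n$ converge to a trial table with a common positive risk difference. Then, with all quantities computed from $Q_n$,*

$$C(Q_n)=\{1+o(1)\}\sum_z f_z\frac{(\Delta_z-\Delta)^2}{2\omega_z},\qquad \omega_z=\frac{4\Delta\,q_{0z}(1-q_{1z})}{2-\Delta}. \tag{6}$$

*(a) If $\limsup nC(Q_n)/\log p<1$, every $p$-valid test has power at most $\alpha+o(1)$ at $Q_n$.*

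*(b) If $\liminf nC(Q_n)/\log p>1$, the power of $\varphi^*$ at $Q_n$ tends to one.*

Proof: See Appendix C.

To interpret (6), consider the usual Wald test of equal risk differences. Its non-centrality is

$$\Lambda_n=n\min_\delta\sum_z f_z\frac{(\Delta_z-\delta)^2}{\sigma_z^2},\qquad \sigma_z^2=2\{q_{0z}(1-q_{0z})+q_{1z}(1-q_{1z})\}.$$

In the normal approximation, a Bonferroni correction for $p^\kappa$ tests puts the detection boundary at $\Lambda_n=2\kappa\log p$.

**Corollary 1.** *In the setting of Theorem 3, the power of $\varphi^*$ tends to one whenever*

$$\liminf\frac{\Lambda_n}{2\log p}>\frac19 .$$

*If all levels have the same limiting risks $q_0<q_1$, with $\Delta=q_1-q_0$, then the critical value of $\Lambda_n/(2\log p)$ in both parts of Theorem 3 is*

$$\kappa(q_0,q_1)=\frac{\Delta}{2-\Delta}\cdot\frac{2q_0(1-q_1)}{2q_0(1-q_1)+\Delta(1-\Delta)}. \tag{7}$$

*Since $\kappa(\frac14,\frac34)=\frac19$, the constant $\frac19$ cannot be lowered for any $p$-valid test.*

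Proof: We have $q_0(1-q_0)+q_1(1-q_1)=2q_0(1-q_1)+\Delta(1-\Delta)$. Hence $\omega_z/\sigma_z^2$ tends to the value $\kappa_z$ of (7) at the limiting risks of level $z$. By (6),

$$\Lambda_n\le\{2\max_z\kappa_z+o(1)\}\,nC(Q_n),$$

with asymptotic equality when the limiting risks are common. As $q_0+(1-q_1)=1-\Delta$, we have $q_0(1-q_1)\le(1-\Delta)^2/4$. Therefore

$$\kappa\le\frac{\Delta(1-\Delta)}{(2-\Delta)(1+\Delta)}=\frac{\Delta(1-\Delta)}{2+\Delta(1-\Delta)}\le\frac19.\qquad\square$$

Wu and Holmes retain $K$ covariates. For independent covariates with small additive effects, the threshold is set by the strongest single interaction.

**Corollary 2.** *For the identity link, let Stage 1 pass a fixed number $K$ of the $p$ candidates to Stage 2, where $p\to\infty$ and $\log p=o(n)$. Under the alternative, let the $K$ covariates be independent with fixed laws of full support. Let the risks be $q_t+\sum_k h_{tk}(z_k)$, with fixed $0<q_0<q_1<1$ and $h_{tk}=O(\sqrt{(\log p)/n})$. Write $Q_{n,k}$ for the table of covariate $k$. Then parts (a) and (b) of Theorem 3 hold with $\max_kC(Q_{n,k})$ in place of $C(Q_n)$, and with $\varphi^*$ applied to each covariate at level $\alpha/K$.*

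Proof: See Appendix C.

## 4 Numerical illustration

We evaluate the formulae at the SEAQUAMAT death rates, with $T=1$ denoting quinine, and at three other pairs of risks. The values are first-order asymptotic quantities.

| $q_0$ | $q_1$ | $\kappa$ | $p^\kappa$ at $p=10^6$ |
|---|---|---|---|
| 0.05 | 0.10 | 0.017 | 1.3 |
| 0.147 (artesunate) | 0.224 (quinine) | 0.031 | 1.5 |
| 0.40 | 0.60 | 0.074 | 2.8 |
| 0.25 | 0.75 | 0.111 | 4.6 |

Condition (4) limits the distortion from a list of any exponential length. Take two subgroups of equal size with the pooled mortality of SEAQUAMAT, and with risk differences $0.078\pm\delta$. This pattern can be imitated exactly when

$$|\delta|\le\frac{2\Delta q_0}{2-\Delta}\approx0.012.$$

The most extreme such split has risk differences of about 6.6 and 9.0 percentage points. On the odds ratio scale, by contrast, Theorem 2(b) shows that every pattern in which artesunate benefits both subgroups can be imitated.

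## 5 Discussion

For a binary outcome, the protection given by blinding depends on the scale on which TEH is defined. On the risk ratio scale no interaction can be imitated. On the odds ratio scale every interaction without a change of sign can be, simply by discarding a prognostic covariate. On the risk difference scale the price of a search is positive, but for small interactions it is at most one ninth of the Bonferroni price in $\log p$.

Corollary 1 concerns $\varphi^*$, and does not license running the Wald test at level $\alpha/p^{1/9}$. The test $\varphi^*$ examines events and non-events separately, so it also notices when a search has unbalanced the arms within a subgroup. Its constants are conservative, and we do not claim a power gain over Bonferroni in a trial the size of SEAQUAMAT.

The lower bounds are worst cases over lists, rules and baseline risks. They may be avoided if the algorithm is known, or if a trusted model of baseline risk is carried into Stage 2. Screens that use the individual treatment labels, including the additive fit in [1], fall outside our upper bounds. We have not determined the sharp threshold for $K$ correlated covariates.

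# Supplementary Materials

## Appendix A: Mathematical arguments for Theorem 1

### A selection lemma

**Lemma A.** *Let $\nu\ll\nu_0$ be laws on a finite set, let $r=\nu/\nu_0$, and let $M\ge1$. From $p$ independent draws from $\nu_0$, one can select a draw whose law is within $\nu(r>M)+e^{-p/M}$ of $\nu$.*

Proof: Inspect the draws in order and accept a draw $z$ with probability $r(z)1\{r(z)\le M\}/M$. Return the first accepted draw, or the first draw if none is accepted. Each draw is accepted with probability at most $1/M$. A point $z$ with $r(z)\le M$ is therefore returned with probability at least

$$\sum_{j=0}^{p-1}(1-1/M)^j\,\frac{\nu(z)}M\ \ge\ \nu(z)(1-e^{-p/M}).$$

Summing over these points gives the bound. $\square$

### Calculations for part (a)

Take an imitation with table $Q'$. Give each patient $p$ extra covariates, drawn independently from $P(z\mid X_i)$ and independently of $(T_i,Y_i)$ given $X_i$. The enlarged trial still satisfies H0. Use the extra covariates as the candidates.

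Conditionally on the original $(X^n,Y^n)$, apply Lemma A with $\nu_0=\prod_iP(\cdot\mid X_i)$ and $\nu=\prod_iP(\cdot\mid X_i,Y_i)$. This is a blind rule, and its output is conditionally independent of $T^n$. By Bayes' rule, $\log r=\sum_i\iota_i$, where

$$\iota_i=\log\frac{P(Y_i\mid X_i,Z_i)}{P(Y_i\mid X_i)}.$$

Comparing the resulting second-stage data with a sample from $Q'$, we find that every $p$-valid test satisfies

$$\text{power at }Q'\ \le\ \alpha+P\Big(\sum_i\iota_i>\log M\Big)+e^{-p/M}. \tag{A.1}$$

The probability refers to $n$ independent copies of the imitation, under which $E\iota_i$ is its cost. As $Y$ is binary and $u\log^2u\le4e^{-2}$ on $[0,1]$, we have $E\iota_i^2\le32e^{-2}$ for every imitation.

By (2), choose for each $n$ an imitation with $\|Q'-Q\|\le n^{-2}$ and cost at most $C(Q)+1/n$. The powers at $Q$ and $Q'$ differ by at most $1/n$. Take $\log M=n\{C(Q)+\rho\}/2$. The probability in (A.1) tends to zero by Chebyshev's inequality, and $p/M\to\infty$. $\square$

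### Calculations for part (b)

We use the Alicki–Fannes continuity argument. Two laws at distance $s\le\frac12$ can be written as $(1-s)\nu+s\nu_1$ and $(1-s)\nu+s\nu_2$. Conditioning on the mixture component lowers a conditional entropy by at most the binary entropy $h(s)$. Since $Y$ is binary, its conditional entropies under the two laws differ by at most $s\log2+h(s)$. Their values of $I(Z;Y\mid X)$ thus differ by at most $\psi(s)=2\{s\log2+h(s)\}$.

Choose $\rho<\rho'<C(Q)$, and choose $\varepsilon>0$ so that every imitation with table within $3\varepsilon$ of $Q$ costs at least $\rho'$. Reject when the empirical table $\hat Q$ is within $\varepsilon$ of $Q$. The power tends to one by the law of large numbers.

Fix a null trial, a list and a rule. Let $\mathcal B$ be generated by $X^n$, $Y^n$ and the random numbers of the rule, and put $\tilde Q=E(\hat Q\mid\mathcal B)$. Given $\mathcal B$, the treatments are independent with laws $P(\cdot\mid X_i,Y_i)$. Hoeffding's inequality gives

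$$P(\|\hat Q-\tilde Q\|>\varepsilon)\le8L\,e^{-n\varepsilon^2/(2L^2)}.$$

It remains to bound the probability of the event $\mathcal E=\{\|\tilde Q-Q\|\le2\varepsilon\}$, which belongs to $\mathcal B$.

Suppose $P(\mathcal E)\ge e^{-nb}$, with $0<b\le\frac12$. Let $P'=P(\cdot\mid\mathcal E)$, and let $N$ be an independent uniform patient index. Under $P'$, the table of $(Z_N,T_N,Y_N)$ is $E'\tilde Q$, which is within $2\varepsilon$ of $Q$. The law of $T_N$ given $(X_N,Y_N,Z_N)$ is still $P(\cdot\mid X_N,Y_N)$.

Under $P'$, the law of $(X^n,Y^n)$ has density at most $e^{nb}$ with respect to its null law. Superadditivity and convexity of divergence give $\mathrm{KL}(P'_{X_NY_N}\|P_{XY})\le b$. By Pinsker's inequality these two laws are within $s=\sqrt{b/2}$.

Similarly, $(X^n,Y^n,J)$ has density at most $pe^{nb}$ with respect to the null law of $(X^n,Y^n)$ times a uniform index. Hence

$$\begin{aligned}
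\log p+nb&\ge E'\,\mathrm{KL}\Big(P'_{Y^n\mid X^n,J}\,\Big\|\,\prod_iP_{Y\mid X_i}\Big)\\
&\ge\sum_iE'\,\mathrm{KL}\big(P'_{Y_i\mid X^n,J}\,\big\|\,P_{Y\mid X_i}\big)\\
&\ge n\,E'\,\mathrm{KL}\big(P'_{Y_N\mid X_N,Z_N}\,\big\|\,P_{Y\mid X_N}\big)\ \ge\ n\,I'(Z_N;Y_N\mid X_N).
\end{aligned}$$

The first step is the chain rule and the second is superadditivity. The third is convexity, since $(X_N,Z_N)$ is a function of $(X^n,J,N)$.

Now attach the conditional law $P'(Z_N\in\cdot\mid X_N,Y_N)$ to the original null law of $(X,T,Y)$. The result is an imitation within $s$ of the law of $(X_N,T_N,Y_N,Z_N)$. Its table is within $2\varepsilon+s$ of $Q$, and its cost is at most $n^{-1}\log p+b+\psi(s)$.

Choose $b$ so small that $s\le\varepsilon$ and $b+\psi(s)<\rho'-\rho$. For large $n$ this contradicts the choice of $\varepsilon$. Thus $P(\mathcal E)<e^{-nb}$, uniformly over trials, lists and rules. $\square$

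## Appendix B: Mathematical arguments for Theorem 2

### Defining the two-stratum model

Consider a null trial for the identity link with risk difference $2d\in[0,1)$. Its law can be generated in three steps:

1. Given $X$, draw $W\sim\text{Bernoulli}\{\mu_0(X)/(1-2d)\}$.
2. Draw $T$ independently of $(X,W)$.
3. Draw $Y\sim\text{Bernoulli}\{(1-2d)W+2dT\}$.

The two strata have risks $(0,2d)$ and $(1-2d,1)$. Put $R=1\{Y\ne W\}$ and $\gamma=d/(1-d)$, and define $S$ as in Section 2.3. Direct calculation gives

$$R\sim\text{Bernoulli}(d)\ \text{independently of }(X,W),\qquad E(S\mid X,W,Y)=R+\gamma(1-R). \tag{B.1}$$

In particular $ES=2d$. For a patient with $R=1$, the outcome reveals the treatment.

With $U=(1-W)(R-d)$ and $V=W(R-d)$, the following hold identically:

$$\begin{aligned}
Y\{R+\gamma(1-R)\}&=d+U-\gamma V,\\
(1-Y)\{R+\gamma(1-R)\}&=d+V-\gamma U,\\
Y&=d+(1-2d)W+U-V.
\end{aligned} \tag{B.2}$$

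### Calculations for part (a)

Take any imitation with $d>0$ and generate its trial as above. Then $Z$ is independent of $(W,T)$ given $(X,Y)$, and $Y$ is independent of $X$ given $W$. Therefore

$$I(Z;Y\mid X)=I(Z;Y,W\mid X)\ge I(Z;Y\mid X,W)=I(Z,X;Y\mid W)\ge I(Z;R\mid W). \tag{B.3}$$

Let $A_z,B_z,m_z,\lambda_z,U_z,V_z$ be the means of $YS,(1-Y)S,Y,W,U,V$ given $Z=z$. By (B.1) and (B.2),

$$A_z-d=U_z-\gamma V_z,\qquad B_z-d=V_z-\gamma U_z,\qquad m_z=d+(1-2d)\lambda_z+U_z-V_z. \tag{B.4}$$

The triple $(A_z,B_z,m_z)$ is equivalent to the law of $(T,Y)$ given $z$. The triple $(\lambda_z,U_z,V_z)$ is equivalent to the law of $(W,R)$ given $z$. Since $\gamma<1$, the system is invertible, and $d=ES/2$ is itself determined by the table. So the table determines the law of $(Z,W,R)$, continuously near $Q$.

For the trial table $Q$ we have $A_z=B_z=\Delta_z/2$. The solution has $U_z=V_z=e_z$, with $\lambda_z$ as in the theorem. Writing $\pi_z(w,r)$ for the resulting value of $P(W=w,R=r\mid z)$,

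$$\begin{aligned}
\pi_z(0,1)&=\frac{\Delta_z-\Delta q_{1z}}{2(1-\Delta)},&\qquad \pi_z(0,0)&=\frac{(1-d)(1-q_{1z})}{1-\Delta},\\
\pi_z(1,1)&=\frac{\Delta_z-\Delta(1-q_{0z})}{2(1-\Delta)},& \pi_z(1,0)&=\frac{(1-d)q_{0z}}{1-\Delta}.
\end{aligned} \tag{B.5}$$

Suppose the tables of a sequence of imitations converge to $Q$. Their laws of $(Z,W,R)$ converge to $f_z\pi_z(w,r)$. The entries of (B.5) are then non-negative, which is (4). By (B.3), the lower limit of the costs is at least $I(Z;R\mid W)$ under the limiting law, which is (5).

Conversely, suppose (4) holds. Then $f_z\pi_z(w,r)$ is a probability law, with $0<\lambda_z<1$. Since $\sum_zf_ze_z=0$, it makes $R$ a Bernoulli$(d)$ variable independent of $W$. Take the two-stratum trial with $X=W$, and draw $Z$ from its conditional law given $(W,R)$, which is a function of $(X,Y)$. By (B.4), this imitation has table exactly $Q$, and its cost is (5). $\square$

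### Calculations for part (b)

For an imitation with conditional law $k(z\mid x,y)$,

$$P(Z=z,T=t,Y=1)=\tfrac12E\{k(z\mid X,1)\mu_t(X)\}. \tag{B.6}$$

Under H0, $\mu_1-\mu_0$ does not change sign. Nor, then, does the difference of (B.6) between the arms as $z$ varies. This property is preserved by limits, which proves the first claim.

Now let $g$ be defined on the whole line, and label the arms so that every $\Delta_z\ge0$. Take $X=(Z,G)$, where $Z$ has law $f$ and, given $Z=z$, $G$ equals $-1,0,1$ with probabilities $1-q_{1z},\Delta_z,q_{0z}$. Put $\eta(X)=\theta(G-\frac12)$.

As $\theta\to\infty$, the three pairs of risks tend to $(0,0)$, $(0,1)$ and $(1,1)$, so the table tends to $Q$. The cost is zero. With $Z$ as the only candidate, a valid test has power at most $\alpha$ at each of these tables, and hence at $Q$ by continuity. $\square$

### Calculations for part (c)

For $g(\eta)=e^\eta$, the two vectors (B.6) for $t=0,1$ are proportional. Linear dependence is preserved by limits, so $C(Q)<\infty$ forces $q_{1z}/q_{0z}$ to be constant. Exchanging events and non-events gives the result for $1-e^{-\eta}$.

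Conversely, let $g$ have the stated property. Fix $\theta>0$ smaller than the length of its domain, and consider the points $u=(g(\eta),g(\eta+\theta))$. Each is determined by its two ratios $u_1/u_0$ and $(1-u_1)/(1-u_0)$.

Suppose two such points $u,v$ differ in both ratios. Let $X$ be uniform on $\{u,v\}$, with these as its risks. Let $Q$ have $f_z=1/L$ and risk pairs $q_z=(u+v)/2+(0,\delta_z)$, where the $\delta_z$ sum to zero and are not all zero. This table has an interaction. With $\mathbf 1=(1,1)$, the equations

$$k(z\mid u,1)\,u+k(z\mid v,1)\,v=\frac{2q_z}L,\qquad k(z\mid u,0)(\mathbf 1-u)+k(z\mid v,0)(\mathbf 1-v)=\frac{2(\mathbf 1-q_z)}L$$

have unique solutions. The solutions sum to one over $z$, and they are close to $1/L$ when the $\delta_z$ are small. They then define an imitation of $Q$, so $C(Q)\le\log2$, a contradiction.

Thus any two distinct points share exactly one ratio. A third point must share that same ratio, since it cannot agree with both of them in the other. So exactly one ratio is constant along the curve.

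The two corresponding sets of $\theta$ are disjoint and relatively closed, so one of them is the whole interval. The increments of $\log g$, or those of $\log(1-g)$, therefore depend only on $\theta$. By continuity that function is affine. $\square$

## Appendix C: Mathematical arguments for Theorem 3

### Validity of the test

Under H0, label the arms so that $d\ge0$ and generate the trial as in Appendix B. We show that the true pair $(d,W^n)$ explains the data with probability at least $1-\alpha$.

Hoeffding's inequality applies directly to (3a). By (B.1), it applies to (3b) conditionally on $X^n$, $W^n$, $Y^n$ and the random numbers of the rule. Each of these $2L+1$ inequalities fails with probability at most $2e^{-a^2/2}$, for a total of $\alpha/2$.

For (3c), condition on $(X^n,W^n)$. The candidates are now fixed, and the $R_i$ are independent Bernoulli$(d)$. For one candidate, the left side of (3c) is a sum of $2L$ independent terms $D$. Chernoff's bound gives $P(D>x)\le2e^{-x}$, so $Ee^{sD}\le2/(1-s)$ for $0<s<1$. With $s=\ell/(\ell+1)$, the sum exceeds $c_p$ with probability at most

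$$e^{-sc_p}(2\ell+2)^{2L}=\frac{\alpha}{2p}.$$

A union bound over the candidates completes the argument.

### Calculations for (6) and part (a)

Condition (4) holds strictly in the limit, so (5) applies for large $n$. Both $d$ and $\lambda_z$ converge inside $(0,1)$, and $e_z\to0$. We use

$$\mathrm{kl}(d+x,d)=\frac{x^2\{1+O(x)\}}{2d(1-d)}. \tag{C.1}$$

The braces in (5) then equal $\{1+o(1)\}\,e_z^2/\{2d(1-d)\lambda_z(1-\lambda_z)\}$. Substituting $\lambda_z(1-\lambda_z)\sim q_{0z}(1-q_{1z})/(1-\Delta)^2$ gives (6).

For (a), use the exact imitation (B.5) in (A.1). Its variables $\iota_i$ have mean $C(Q_n)$ and are bounded by $O(\max_z|e_z|)$. Their variance is therefore $O\{C(Q_n)\}$. Take $M=p^b$ with $\limsup nC(Q_n)/\log p<b<1$. Chebyshev's inequality bounds the probability in (A.1) by $O(1/\log p)$, and $e^{-p/M}\to0$.

### Calculations for part (b)

Under $Q_n$, the sample versions of $f_z,A_z,B_z,m_z$ and $ES$ have errors $O_P(n^{-1/2})$. If the arms are exchanged, the mean of the $S_i$ has a negative limit. With probability tending to one, (3a) then fails for every $d\ge0$.

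Suppose $(d,w)$ explains the data under the original labelling. By (3a), $d=\Delta/2+O_P(n^{-1/2})$. Let $\hat\lambda_z,\hat U_z,\hat V_z$ be the averages within level $z$ of $w_i$, $(1-w_i)(R_i-d)$ and $w_i(R_i-d)$.

Averaging the identities (B.2) and using (3b) shows that these quantities solve (B.4) up to $O_P(n^{-1/2})$. Hence

$$\hat U_z=e_z+O_P(n^{-1/2}),\qquad \hat V_z=e_z+O_P(n^{-1/2}),\qquad \hat\lambda_z=\lambda_z+O_P(n^{-1/2}).$$

The error bounds depend only on the data, so they hold simultaneously for all explaining pairs.

The left side of (3c) equals

$$n\sum_z\hat f_z\left\{(1-\hat\lambda_z)\,\mathrm{kl}\Big(d+\frac{\hat U_z}{1-\hat\lambda_z},d\Big)+\hat\lambda_z\,\mathrm{kl}\Big(d+\frac{\hat V_z}{\hat\lambda_z},d\Big)\right\}.$$

By (C.1) and the triangle inequality, its square root is $\{1+o_P(1)\}\sqrt{nC(Q_n)}+O_P(1)$. Since $c_p\sim\log p\to\infty$, this exceeds $\sqrt{c_p}$ with probability tending to one. The probability that an explaining pair exists therefore tends to zero. $\square$

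### Extension to $K$ selected covariates

Validity and part (b) of Corollary 2 follow by applying Theorem 3 to each covariate. We may pass to subsequences on which the maximising $k$ is fixed.

For part (a), put $\delta=\sqrt{(\log p)/n}$ and form the imitation (B.5) of the joint table of $(Z_1,\dots,Z_K)$. Subscripts now index covariates. For fixed $\Delta$, the entries of (B.5) are affine in the risks and converge to positive constants. Consequently

$$P(z_1,\dots,z_K\mid W,R)=\prod_kP(z_k)\,\Big\{1+\sum_kb_k(z_k)\Big\},$$

where each $b_k$ depends on $(W,R)$, has mean zero and is $O(\delta)$. The same affinity shows that the law of $(Z_k,W,R)$ is the one given by (B.5) for $Q_{n,k}$.

It follows that $P(z_k\mid z_{<k},W,R)=P(z_k\mid W,R)\{1+O(\delta^2)\}$. The variable

$$\log\frac{P(Z_k\mid Z_{<k},W,R)}{P(Z_k\mid W)}$$

is $O(\delta)$. Bounding divergence by $\chi^2$ divergence, its mean is

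$$I(Z_k;R\mid W)+I(Z_k;Z_{<k}\mid W,R)=C(Q_{n,k})+O(\delta^4).$$

Create $K$ pools of $\lfloor p/K\rfloor$ candidates, all independent given $W^n$, with pool $k$ drawn from $P(z_k\mid W)$. Apply Lemma A to the pools in turn, with target $P(z_k\mid z_{<k},W,R)$ for each patient. Take $M=p^b$ with $\limsup\max_k nC(Q_{n,k})/\log p<b<1$.

The total variation errors of the $K$ steps add. Since $n\delta^4=o(\log p)$ and $n\delta^2=\log p$, each error tends to zero by Chebyshev's inequality. $\square$
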